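# Globally Optimal Essential Matrix Estimation by Gauss-Newton Iterations Below a Sharp Residual Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Helmke, Hüper, Lee and Moore proved that their Newton iteration for the least squares epipolar cost converges quadratically in an unspecified neighborhood of a nondegenerate critical point. We give an explicit condition under which a modification of this iteration, started at the eight-point estimate, converges to the global minimizer. Suppose that the data matrix has eigenvalues $\lambda_1<\lambda_2\le\dots\le\lambda_9$, and let $\lambda_c\in(\lambda_1,\lambda_2)$ solve
$$3(\lambda_c-\lambda_1)(\lambda_9-\lambda_c)=(\lambda_2-\lambda_c)^2 .$$
If the minimal cost is below $\lambda_c$, then the minimizer is nondegenerate and unique up to sign, and the convergence is quadratic. For a fixed relative margin below $\lambda_c$, accuracy $\delta$ takes $O(\log 2K+\log\log(1/\delta))$ iterations, where $K=(\lambda_9-\lambda_1)/(\lambda_2-\lambda_1)$. Every essential matrix of cost below $\lambda_c$ is also a valid starting point. Among symmetric matrices with a given spectrum, this level cannot be raised. For arbitrary data, a multistart version approximates every global minimizer up to sign, with a number of starts governed by the number of small eigenvalues.

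## 1. Introduction

The relative pose of two calibrated cameras is encoded in an essential matrix (Longuet-Higgins, 1981). With noisy correspondences, one usually computes the eight-point estimate and then reduces the epipolar error by an iteration on the manifold of essential matrices. Ma et al. (2001) used a Riemannian Newton method for this purpose. Helmke et al. (2007) introduced cheaper iterations and proved, in their Theorem 4.1, local quadratic convergence at every nondegenerate critical point. That theorem does not say whether the global minimizer is nondegenerate, how large its domain of attraction is, or whether it can be reached from the eight-point estimate.

Later work has addressed global optimality mainly through other algorithms, such as branch and bound (Kneip and Lynen, 2013) and semidefinite relaxation (Briales et al., 2018; Zhao, 2022; Karimian and Tron, 2023). Two results are closest to ours. Zhao gives a tightness result for sufficiently small, unquantified noise. Garcia-Salguero and Gonzalez-Jimenez (2021) give a spectral sufficient condition for the optimality of a candidate that has already been computed. To our knowledge, neither a sharp threshold nor a Newton-type method proved to work up to such a threshold was available.

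In this paper we provide both. Every critical point of cost at most $\lambda_c$ is shown to be a global minimizer. If the minimal cost is below $\lambda_c$, a single run reaches the minimizer from the eight-point estimate, and we bound the total number of iterations. The algorithm keeps the Newton step of Helmke et al. It adds a shifted Gauss-Newton step and a continuation in the large eigenvalues of the data matrix. When the threshold condition fails, we prove a guarantee only for a multistart version.

Section 2 fixes notation and defines the threshold. Section 3 bounds the curvature of the essential manifold and derives the optimality criterion. Section 4 contains the algorithm and its convergence proof, and Section 5 gives examples that attain the threshold. After the conclusions in Section 6, the Appendix discusses related ideas and proves a technical lemma.

## 2. Problem Formulation

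The normalized essential matrices form the compact five-dimensional manifold
$$\mathcal E=\{UE_0V^\top\mid U,V\in SO_3\},\qquad E_0=\operatorname{diag}(1,1,0).\tag{1}$$
We use the inner product $\langle X,Y\rangle=\frac12\operatorname{tr}(X^\top Y)$ with norm $|X|$, so that $\mathcal E=-\mathcal E$ lies in the unit sphere. Given corresponding image points $m_i,m_i'\in\mathbb R^3$, the task is to minimize
$$f(E)=\frac1{2n}\sum_{i=1}^n(m_i^\top Em_i')^2=\langle E,ME\rangle,\qquad E\in\mathcal E.\tag{2}$$
Here $M$ is the usual $9\times9$ data matrix, regarded as a symmetric operator on $\mathbb R^{3\times3}$. Our convergence results use no other property of the data. We write $f_*=\min_{\mathcal E}f$.

If $X=U\Sigma V^\top$ is a singular value decomposition (SVD) with $\sigma_1\ge\sigma_2\ge\sigma_3$, put $\pi(X)=UE_0V^\top\in\mathcal E$. Any choice is allowed when this is not unique. Von Neumann's trace inequality gives
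$$\max_{F\in\mathcal E}|\langle X,F\rangle|=\langle X,\pi(X)\rangle=\tfrac12(\sigma_1+\sigma_2).\tag{3}$$
Thus $\pi(X)$ is a point of $\mathcal E$ nearest to $X$. The eight-point estimate is $\pi(\widehat E)$, where $\widehat E$ is a unit eigenvector for the smallest eigenvalue of $M$.

Suppose that $\lambda_1<\lambda_2$. Replacing $M$ by $(M-\lambda_1I)/(\lambda_2-\lambda_1)$ changes neither the critical points nor the Newton steps, and produces an operator in the following class.

**Definition 2.1.** For $K\ge1$, let $\mathcal P_K$ be the set of symmetric operators with $0\preceq M\preceq KI$ that have exactly one eigenvalue below $1$, counted with multiplicity. Let
$$\tau=\tau(K)=\frac{2}{3K+2+\sqrt{(3K+2)^2-16}}\tag{4}$$
be the root in $(0,1)$ of $3\tau(K-\tau)=(1-\tau)^2$. The *level* of $E\in\mathcal E$ is $a(E)=\sqrt{f(E)/\tau}$, and $a_*$ is its minimum.

In the original units, $\lambda_c=\lambda_1+\tau(K)(\lambda_2-\lambda_1)$. Hence $f_*<\lambda_c$ means $a_*<1$. From $1/\tau+4\tau=3K+2$ and $\tau\le\frac14$ we get
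$$\frac1{3K+2}\le\tau\le\frac1{3K}.\tag{5}$$
The condition $f_*<\lambda_c$ therefore holds as soon as one essential matrix, for example the true one, satisfies
$$f(E)-\lambda_1<\frac{(\lambda_2-\lambda_1)^2}{3(\lambda_9-\lambda_1)+2(\lambda_2-\lambda_1)} .$$
Finally, $(K-\lambda)/(1-\lambda)^2$ is increasing on $[0,1)$, so
$$\frac{\sqrt{3(K-\lambda)}}{1-\lambda}\le\frac1{\sqrt\tau}\qquad\text{for }0\le\lambda\le\tau.\tag{6}$$

## 3. Optimality on the Essential Manifold

### 3.1. Curvature of the Essential Manifold

At $E=UE_0V^\top$, the tangent space $T_E$ (Helmke et al., 2007, Theorem 3.3) and the orthogonal complement $N_E$ of $L_E:=\mathbb RE\oplus T_E$ consist, respectively, of the matrices
$$U\begin{bmatrix}0&-x_3&x_5\\x_3&0&x_4\\x_2&x_1&0\end{bmatrix}V^\top,\qquad U\begin{bmatrix}y_1&y_2&0\\y_2&-y_1&0\\0&0&y_3\end{bmatrix}V^\top .$$

**Lemma 3.1.** *Let $E\in\mathcal E$.*

(i) *For $N\in N_E$ and $F\in\mathcal E$, $\ |\langle N,F\rangle|\le\sqrt3\,|N|\,(1-|\langle E,F\rangle|)$.*

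(ii) *For every unit $X\in L_E$, $\ |\pi(X)-X|\le\sqrt3\,(1-\langle X,E\rangle)$.*

**Proof:** (i) Rotating the first two columns of $U$ and $V$ by a common angle preserves $E$ and lets us assume $y_2=0$. Put $r=\sqrt3|N|$. Since $|N|^2=y_1^2+y_3^2/2$, the Cauchy-Schwarz inequality gives $|y_1|+|y_3|\le r$. The two largest singular values of each of $rE\pm N$ are therefore $r+y_1$ and $r-y_1$. By (3), $|r\langle E,F\rangle\pm\langle N,F\rangle|\le r$ for both signs. This is (i).

(ii) Write $X=E\cos\omega+\Xi\sin\omega$ with a unit $\Xi\in T_E$ and $0\le\omega\le\pi$. Let $\gamma$ be the geodesic of the induced metric with $\gamma(0)=E$ and $\gamma'(0)=\Xi$. Then $\gamma''\perp T_\gamma$ and $\langle\gamma'',\gamma\rangle=-1$, so $N(t):=\gamma''(t)+\gamma(t)$ lies in $N_{\gamma(t)}$. Apply (i) to $\gamma(t)$, $N(t)$ and $\gamma(t+h)$. Comparing the terms of order $h^2$ gives $|N(t)|\le\sqrt3$. By variation of constants,
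$$|\gamma(\omega)-X|=\Big|\int_0^\omega\sin(\omega-t)N(t)\,dt\Big|\le\sqrt3\,(1-\cos\omega).$$
The point $\pi(X)$ is at least as close to $X$ as $\gamma(\omega)$. □

### 3.2. Critical Points of the Cost Function

Let $M\in\mathcal P_K$. The bilinear form $B(X,Y)=\langle X,(I-M)Y\rangle$ has exactly one positive eigenvalue.

**Lemma 3.2.** *Let $X,Y$ be unit matrices.*

(i) *If $\langle X,MX\rangle=\lambda$, then $|MX-\lambda X|^2\le\lambda(K-\lambda)$.*

(ii) *If $B(X,X)>0$, then $B(X,Y)^2\ge B(X,X)B(Y,Y)$.*

(iii) *If $\langle X,MX\rangle,\langle Y,MY\rangle\le\lambda<1$ and $\langle X,\widehat E\rangle,\langle Y,\widehat E\rangle\ge0$, then $\langle X,Y\rangle\ge1-2\lambda$ and $B(X,Y)>0$.*

**Proof:** Part (i) follows from $M^2\preceq KM$. If (ii) failed, $B$ would be positive definite on a plane.

For (iii), note that $\langle X,MX\rangle\ge1-\langle X,\widehat E\rangle^2$. Hence the components of $X$ and $Y$ along $\widehat E$ are at least $\sqrt{1-\lambda}$, and their remaining parts have norm at most $\sqrt\lambda$. This gives the first claim. Now write $B(X,Y)=\kappa\langle X,\widehat E\rangle\langle Y,\widehat E\rangle-B_-(X,Y)$ with $\kappa>0$ and $B_-\succeq0$. Since $B(X,X)$ and $B(Y,Y)$ are positive, the Cauchy-Schwarz inequality for $B_-$ gives $B(X,Y)>0$. □

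For $E\in\mathcal E$ with $\lambda=f(E)\le\tau$, decompose
$$ME=\lambda E+G+N,\qquad G\in T_E,\quad N\in N_E.\tag{7}$$
The gradient of $f$ at $E$ is $2G$. Lemma 3.2(i) and (6) give $\sqrt3|N|\le a(E)(1-\lambda)$. Therefore, by Lemma 3.1(i),
$$|\langle N,F\rangle|\le a(E)(1-\lambda)(1-|\langle E,F\rangle|)\qquad\text{for all }F\in\mathcal E.\tag{8}$$

**Theorem 3.1.** *Let $M\in\mathcal P_K$, and let $E$ be a critical point with $f(E)\le\tau(K)$. Then $E$ is a global minimizer, and for all $F\in\mathcal E$,*
$$f(F)-f(E)\ge(1-f(E))\,(1-a(E))\,(1-|\langle E,F\rangle|).\tag{9}$$

**Proof:** Put $\beta=1-f(E)$, $c=\langle E,F\rangle$ and $q=1-(1-a(E))(1-|c|)\in[0,1]$. Since $G=0$, (7) and (8) give $|B(E,F)|=|\beta c-\langle N,F\rangle|\le\beta q$. By Lemma 3.2(ii),
$$1-f(F)=B(F,F)\le B(E,F)^2/\beta\le\beta q^2\le\beta q .\qquad\square$$

We say that the Hessian at a critical point is *at least $\eta$* if the second derivative of $f$ there is at least $\eta$ along every unit speed curve.

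**Corollary 3.1.** *Suppose $a_*\le1-\varepsilon$ with $\varepsilon>0$, and let $E_*$ be a global minimizer. Then $\pm E_*$ are the only critical points with $f\le\tau$, and the Hessian there is at least $3\varepsilon/4$. For $F\in\mathcal E$ and $W=F-E_*$,*
$$f(F)-f_*\ge\tfrac38\varepsilon|W|^2\quad\text{if }\langle F,E_*\rangle\ge0,\tag{10}$$
$$\langle W,MW\rangle-|W|^2\le f(F)-f_*\le2K|W|^2.\tag{11}$$

**Proof:** Theorem 3.1 and $f_*\le\frac14$ give (10) and the assertions about critical points. Let $N_*$ be the normal component in (7) at $E_*$. Then
$$f(F)-f_*=\langle W,MW\rangle-f_*|W|^2+2\langle N_*,F\rangle,$$
and $2|\langle N_*,F\rangle|\le(1-f_*)|W|^2$ by (8). This gives (11). □

## 4. The Algorithm

The algorithm combines two steps.

The *Newton step* is that of Helmke et al. At $E=UE_0V^\top$ it uses parameterizations $\mu(x)=U\mu_0(x)V^\top$ and $\nu(x)=U\nu_0(x)V^\top$. Here $\mu_0,\nu_0:\mathbb R^5\to\mathcal E$ are fixed maps. They are smooth local diffeomorphisms near $0$, send $0$ to $E_0$, and have the same derivative there. The exponential, Cayley and SVD parameterizations of that paper all qualify. When the Hessian matrix is invertible, set
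$$\mathcal N(E)=\nu\big(-\mathrm H_{f\circ\mu}(0)^{-1}\nabla(f\circ\mu)(0)\big).$$

The *Gauss-Newton step* is $\mathcal G(E)=\pi(X)$, where $X$ minimizes $\langle X,MX\rangle$ over the unit sphere of $L_E$ and $\langle X,E\rangle\ge0$. We denote the minimum by $\theta$.

For $M\in\mathcal P_K$ and $1\le s\le K$, define $M_s\in\mathcal P_s$ by replacing each eigenvalue $\lambda_j$ of $M$ with $\min(\lambda_j,s)$. Let $f_s$ be its cost function, and put $a_s=\sqrt{f_s/\tau(s)}$.

**Step 0.** Set $k=1$ and choose one of two starts.

- *Eight-point start:* $s=1$ and $E_1=\pi(\widehat E)$. Stop if $a_1(E_1)>1$.
- *Warm start:* $s=K$ and any $E_1$ with $f(E_1)\le\tau(K)$, signed so that $\langle E_1,\widehat E\rangle\ge0$.

**Step 1 (Gauss-Newton step).** Compute $F=\mathcal G(E_k)$ for $M_s$.

**Step 2 (Newton step).** If $\mathcal N(E_k)$ is defined for $M_s$ and $f_s(\mathcal N(E_k))<f_s(F)$, replace $F$ by $\mathcal N(E_k)$.

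**Step 3 (Update).** Set $E_{k+1}=\pm F$ with $\langle E_{k+1},\widehat E\rangle\ge0$. Replace $s$ by $\min\{K,\ s/\sqrt{a_s(F)}\}$, read as $K$ if $a_s(F)=0$. Increase $k$ by one and return to Step 1.

After one eigendecomposition of $M$, each iteration needs a $6\times6$ eigenvector, a $5\times5$ linear solve and at most two $3\times3$ SVDs. We assume that these operations are exact.

### 4.1. Geometry of the Gauss-Newton Step

The map $\mathcal G$ repeats the eight-point computation on the six-dimensional space $L_E$. If $X$ is proportional to $E+\Xi$ with $\Xi\in T_E$, then $(M-\theta I)(E+\Xi)\perp T_E$. This is the Gauss-Newton equation (73) of Helmke et al. for the shifted operator $M-\theta I$. Below the threshold, the step needs no line search.

**Lemma 4.1.** *Let $M\in\mathcal P_K$, $a=a(E)\le1$ and $b=\sqrt{\theta/\tau}$. Then $b\le a$ and*
$$a(\mathcal G(E))\le a-(a-b)\Big(1-\frac{a+b}2\Big).\tag{12}$$

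**Proof:** Put $\lambda=f(E)$. Since $E\in L_E$, we have $\theta\le\lambda$. By interlacing, the other eigenvalues of the compression of $M$ to $L_E$ are at least $1$. Hence $\lambda\ge1-(1-\theta)\langle X,E\rangle^2$, and
$$1-\langle X,E\rangle\le1-\sqrt{\frac{1-\lambda}{1-\theta}}\le\frac{\lambda-\theta}{2\sqrt{(1-\theta)(1-\lambda)}}.\tag{13}$$
Let $W=\pi(X)-X$. By Lemma 3.2(i),
$$\begin{aligned}f(\pi(X))&=\theta+2\langle(M-\theta I)X,W\rangle+\langle W,(M-\theta I)W\rangle\\&\le\big(\sqrt\theta+\sqrt{K-\theta}\,|W|\big)^2 .\end{aligned}$$
The ratio $(K-\theta)/(1-\theta)$ is nondecreasing in $\theta$. Lemma 3.1(ii), (13) and (6) therefore give
$$\sqrt{K-\theta}\,|W|\le\frac{\lambda-\theta}2\cdot\frac{\sqrt{3(K-\lambda)}}{1-\lambda}\le\frac{\lambda-\theta}{2\sqrt\tau}.$$
Thus $a(\mathcal G(E))\le b+(a^2-b^2)/2$, which is (12). □

The next lemma gives a rate independent of $K$. Its constants are not optimized.

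**Lemma 4.2.** *Let $M\in\mathcal P_K$, $a_*\le1-\varepsilon$ with $\varepsilon>0$, and $\rho=10^{-5}\varepsilon^3$. If $a(E)\le1$, then*
$$a(\mathcal G(E))-a_*\le(1-\rho)\,(a(E)-a_*).$$

**Proof:** Keep the notation above and put $D=\lambda-f_*$. By Lemma 4.1 we may assume $D>0$. We first bound $\lambda-\theta$ from below. This quantity does not depend on the sign of $E$, so we may assume that $E$ and $E_*$ have nonnegative components along $\widehat E$. Write
$$E_*=(1-z)E+\Xi+R,\qquad\Xi\in T_E,\quad R\in N_E .$$
Lemma 3.2(iii), (10) and Lemma 3.1(i) give, in turn,
$$0\le z\le2\tau\le\tfrac12,\qquad z\le\frac{4D}{3\varepsilon},\qquad|R|\le\sqrt3\,z.\tag{14}$$

Let $\beta=1-\lambda$ and $\beta_*=1-f_*$. Both lie in $[\frac34,1]$. Lemma 3.2(ii),(iii) gives $B(E,E_*)\ge\sqrt{\beta\beta_*}$. By (7) and (8),
$$\begin{aligned}-\langle G,\Xi\rangle&=B(E,E_*)-\beta(1-z)+\langle N,E_*\rangle\\&\ge\sqrt{\beta\beta_*}-\beta=\frac{\sqrt\beta\,D}{\sqrt\beta+\sqrt{\beta_*}}\ge\frac25D.\end{aligned}\tag{15}$$

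Next write $\Xi=(E_*-E)+zE-R$ and use the triangle inequality for the seminorm defined by $M$. By (11), (14) and (5),
$$\begin{aligned}\sqrt{\langle\Xi,M\Xi\rangle}&\le\sqrt{D+2z}+z\sqrt\lambda+z\sqrt{3K}\\&\le\sqrt{D+2z}+\sqrt{z/8}+\sqrt{2z}\\&\le\Big(\sqrt{\tfrac{11}3}+\sqrt{\tfrac16}+\sqrt{\tfrac83}\Big)\sqrt{D/\varepsilon}\le4\sqrt{D/\varepsilon}.\end{aligned}\tag{16}$$
For $Y=E+\frac{\varepsilon}{40}\Xi\in L_E$, (15) and (16) yield
$$\langle Y,(M-\lambda I)Y\rangle\le-\frac{\varepsilon D}{50}+\frac{\varepsilon D}{100},\qquad|Y|^2\le1+\frac1{1600}.$$
Hence $\lambda-\theta\ge\varepsilon D/101$, that is, $a^2-b^2\ge\varepsilon(a^2-a_*^2)/101$. It follows that
$$a-b\ge\frac{a^2-b^2}{2a}\ge\frac{\varepsilon}{202}(a-a_*),$$
$$1-\frac{a+b}2=(1-a)+\frac{a-b}2\ge\frac{\varepsilon}{404}(1-a_*)\ge\frac{\varepsilon^2}{404}.$$
Insert both bounds in (12) and use $202\cdot404<10^5$. □

### 4.2. Quadratic Convergence to the Global Minimizer

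We need the local theorem of Helmke et al. with its dependence on the data made explicit. The standard proof is in Appendix A.2.

**Lemma 4.3.** *There are absolute constants $c_0,C_0>0$ with the following property. Let $0\preceq M\preceq KI$, and let $E_*$ be a critical point with Hessian at least $\eta\in(0,K]$. If $E\in\mathcal E$ and $|E-E_*|\le c_0\eta/K$, then $\mathcal N(E)$ is defined and*
$$|\mathcal N(E)-E_*|\le C_0(K/\eta)\,|E-E_*|^2 .$$

Here and below, absolute constants may depend on the fixed maps $\mu_0,\nu_0$, but not on the data. The main result is the following.

**Theorem 4.1.** *Let $M\in\mathcal P_K$ and $f_*\le(1-\varepsilon)^2\tau(K)$ with $0<\varepsilon\le1$. Then the global minimizer is nondegenerate and unique up to sign. From the eight-point start, and from every warm start, the algorithm converges Q-quadratically to the minimizer $E_*$ with $\langle E_*,\widehat E\rangle>0$. Moreover, for an absolute constant $C$, there is an index $k_0\le C\varepsilon^{-4}\log(2K)$ such that*
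$$|E_{k_0+j}-E_*|\le2^{-2^j}\qquad\text{for all }j\ge0.$$

**Proof:** The first assertion is Corollary 3.1. Since $f_s\le f$ and $\tau(s)\ge\tau(K)$, we have $\min a_s\le1-\varepsilon$ for every $s\in[1,K]$. Thus Lemma 4.2 applies to every $M_s$, with the same $\rho$.

*The iterates stay below the threshold.* We claim that $a_s(E_k)\le1$ whenever Step 1 begins. For a warm start this holds initially by assumption. For the eight-point start, $f_1(E)=1-\kappa\langle\widehat E,E\rangle^2$ with $\kappa>0$. By (3), $\pi(\widehat E)$ minimizes $f_1$, so $a_1(E_1)\le1-\varepsilon$.

Differentiating $1/\tau+4\tau=3s+2$ and using (5) gives
$$-\frac{\tau'}\tau=\frac{3\tau}{1-4\tau^2}\le4\tau\le\frac4{3s}.$$
For $s'\ge s$ we therefore have $\tau(s)/\tau(s')\le(s'/s)^{4/3}$. Also $f_{s'}\le(s'/s)f_s$, and so $a_{s'}\le(s'/s)^{7/6}a_s$. If $a_s(E_k)\le1$, then $a_s(F)\le1$ by Lemma 4.1. The value $s'$ chosen in Step 3 then satisfies $a_{s'}(F)\le a_s(F)^{5/12}\le1$. The claim follows by induction.

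*The continuation ends.* Lemma 4.2 gives
$$1-a_s(F)\ge\rho\,(1-\min a_s)\ge\rho\varepsilon .$$
Each iteration thus either sets $s=K$ or multiplies $s$ by at least $e^{\rho\varepsilon/2}$. Hence $s=K$ from an index $k_1\le2+2\log K/(\rho\varepsilon)$ on.

*Linear phase.* Put $d_k=|E_k-E_*|$. For $k\ge k_1$, Lemma 3.2(iii) gives $\langle E_k,E_*\rangle\ge\frac12$. By (10) and Lemma 4.2,
$$\tfrac38\varepsilon d_k^2\le f(E_k)-f_*\le2\tau\,(a(E_k)-a_*)\le(1-\rho)^{k-k_1}.\tag{17}$$

*Quadratic phase.* Apply Lemma 4.3 with $\eta=3\varepsilon/4$. If $k\ge k_1$ and $d_k\le c_0\eta/K$, then Step 2, (10) and (11) give
$$\tfrac38\varepsilon d_{k+1}^2\le f(\mathcal N(E_k))-f_*\le2K\,(C_0K/\eta)^2d_k^4 .$$
So, with $\Gamma=C_1(K/\varepsilon)^{3/2}$ and a sufficiently large absolute constant $C_1\ge1$, the inequality $\Gamma d_k\le\frac12$ implies $d_{k+1}\le\Gamma d_k^2$. By (17), $\Gamma d_{k_0}\le\frac12$ for some
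$$k_0=k_1+O\big(\varepsilon^{-3}\log(2K/\varepsilon)\big)=O\big(\varepsilon^{-4}\log(2K)\big).$$
Induction gives $\Gamma d_{k_0+j}\le2^{-2^j}$. □

The algorithm does not need to know $\varepsilon$. Any iterate with $f(E_k)<\tau(K)$ verifies the hypothesis, and so certifies that the limit is globally optimal.

### 4.3. Data Without a Sufficient Gap

For planar scenes, or for fewer than eight correspondences, $M$ has several small eigenvalues. These cases reduce to Theorem 4.1 through a search over the corresponding eigenspace.

Let $M$ be any data matrix, and choose $\ell>\lambda_1$. Let $S$ be the span of the eigenvectors with eigenvalues below $\ell$, and put
$$p=\dim S,\qquad K=\max\{1,(\lambda_9-\lambda_1)/(\ell-\lambda_1)\}.$$
Replace $M$ by $(M-\lambda_1I)/(\ell-\lambda_1)$. We call $\ell$ *admissible* if $f_*\le\tau(K)/4$ in these units. Every sufficiently large $\ell$ is admissible.

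Let $A$ equal $(I-M)^{1/2}$ on $S$ and $0$ on $S^\perp$. For a unit $u\in S$, define a symmetric operator $M^u$, with cost function $f^u$, by
$$\langle X,M^uX\rangle=\langle X,MX\rangle+|AX|^2-\langle u,AX\rangle^2 .$$
On $S^\perp$ it agrees with $M$. On $S$ it has eigenvalues $1-|Au|^2\in[0,1)$ and $1,\dots,1$. Thus $M^u\in\mathcal P_K$.

**Theorem 4.2.** *Let $\ell$ be admissible and $0<\delta\le\frac12\sqrt{\tau(K)}$. Choose a $\delta$-net of the unit sphere of $S$ with $O(\delta^{1-p})$ points. For each point $u$ of the net, run the algorithm on $M^u$ from its eight-point start for $\lceil C(\log 2K+\log\log(1/\delta))\rceil$ iterations, where $C$ is a sufficiently large absolute constant. Discard runs that stop in Step 0.*

*Then, for every global minimizer $E_*$ of $f$, some output $F$ satisfies*
$$f(F)\le f_*+2\delta^2,\qquad\min_\pm|F\mp E_*|\le4\delta .$$
*If also the Hessian at $E_*$ is at least $\eta\in(0,K]$, and $\delta\le c\eta/K$ for a suitable absolute constant $c>0$, then the Newton iteration for $f$ converges quadratically from $F$ to $\pm E_*$.*

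**Proof:** Choose $u$ within distance $\delta$ of $AE_*/|AE_*|$, or arbitrarily if $AE_*=0$. Since $f^u\ge f$ and $|AE_*|\le1$,
$$f_*\le\min f^u\le f^u(E_*)\le f_*+\delta^2\le\tau/2 .$$
Theorem 4.1 thus applies to $M^u$ with $\varepsilon=\frac14$. Let $E^u$ be the limit of this run. By (10) for $f^u$, one of $\pm E_*$ lies within $\sqrt{32/3}\,\delta$ of $E^u$. The stated number of iterations gives $|F-E^u|\le\delta/\sqrt{2K}$. The distance bound follows, and (11) gives $f(F)\le f^u(F)\le\min f^u+\delta^2$. The last assertion follows from Lemma 4.3. □

If the noise-free data matrix has a kernel of dimension $p<9$, then $\ell=\lambda_{p+1}$ is admissible for small noise, by continuity. For six generic correspondences or a generic planar scene, $p=3$, and $O(\delta^{-2})$ starts suffice. A $\delta$-net of $\mathcal E$ itself has of the order of $\delta^{-5}$ points, so the exponent is improved when $p\le5$.

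## 5. Extremal Examples

**Theorem 5.1.** *Fix a spectrum $0=\lambda_1<1=\lambda_2\le\dots\le\lambda_9=K$. Each of the following occurs for some symmetric $M$ with this spectrum.*

(i) *$f_*=\tau$, and a global minimizer is degenerate.*

(ii) *For any prescribed $\lambda\in(\tau,1)$, a critical point of cost $\lambda$ is not a local minimizer. It is fixed by $\mathcal G$, and by $\mathcal N$ if that step is defined.*

(iii) *For $K>1$ and any prescribed $\lambda>\tau$ sufficiently close to $\tau$, the minimum equals $\lambda$ and is attained at two matrices $F_+\ne\pm F_-$.*

**Proof:** Consider the circle
$$E(\varphi)=e_1e_1^\top+ww^\top\in\mathcal E,\qquad w=(0,\cos\varphi,\sin\varphi)^\top,$$
and the unit matrices
$$Y=e_2e_3^\top+e_3e_2^\top\in T_{E_0},\qquad N_0=\operatorname{diag}(1,-1,2)/\sqrt3\in N_{E_0}.$$
Then $E(0)=E_0$, $E'(0)=Y$ and $E''(0)=\sqrt3N_0-E_0$. In each example we take $MY=Y$ and place the eigenvectors for $0$ and $K$ in the plane
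$$\Pi=\operatorname{span}(E_0,N_0)=\{\operatorname{diag}(x+y,x,y)\}.$$
The other six eigenvectors complete an orthonormal basis.

For (i) and (ii), let $\tau\le\lambda<1$ and $\sin\omega=\sqrt{\lambda/K}$ with $0<\omega<\pi/2$. Take $E_0\sin\omega-N_0\cos\omega$ as the eigenvector for $K$. Then
$$ME_0=\lambda E_0-\sqrt{\lambda(K-\lambda)}\,N_0,$$
so $E_0$ is critical with cost $\lambda$. It is an eigenvector of the compression of $M$ to $L_{E_0}$, for the only eigenvalue below $1$. Hence both steps fix it. Moreover,
$$\frac{d^2}{d\varphi^2}f(E(\varphi))\Big|_{\varphi=0}=2\Big(1-\lambda-\sqrt{3\lambda(K-\lambda)}\Big).$$
This is negative for $\lambda>\tau$, which proves (ii). For $\lambda=\tau$ it vanishes, while $E_0$ is a global minimizer by Theorem 3.1. This proves (i).

For (iii), choose the small $\varphi>0$ with
$$(K-1)\sin^2\varphi\cos^2\varphi=\lambda(K-\lambda)-\tfrac13(1-\lambda)^2.\tag{18}$$
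Put $\beta=1-\lambda$ and define two matrices in $\Pi$ by
$$P=\operatorname{diag}(1,\cos^2\varphi,\sin^2\varphi),\qquad Q=\tfrac\beta3\operatorname{diag}(4,2,2).$$
They satisfy $\langle P,Q\rangle=\beta$, $|Q|^2=\frac43\beta^2$ and $|P|^2=1-\sin^2\varphi\cos^2\varphi$. Equation (18) therefore says that the nonzero matrices $P-Q$ and $Q+(K-1)P$ are orthogonal. Take them as eigenvectors for $K$ and $0$, respectively. Their sum is $KP$, so $MP=P-Q$.

The matrices $F_\pm=E(\pm\varphi)=P\pm Y\sin\varphi\cos\varphi$ now satisfy $(I-M)F_\pm=Q$, and so $f(F_\pm)=\lambda$. For every $F\in\mathcal E$, (3) gives $|B(F_\pm,F)|=|\langle Q,F\rangle|\le\beta$. By Lemma 3.2(ii), $B(F,F)\le\beta$, that is, $f(F)\ge\lambda$. □

**Remark 5.1.** Theorem 5.1 concerns general symmetric operators. For large $K$, $\lambda$ close to $\tau$ and suitable $\lambda_3,\dots,\lambda_8$, the examples also come from positively weighted correspondences, up to adding a constant to $f$.

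To see this, give $\operatorname{diag}(1,-1,-1)$ the eigenvalue $K/2$, and let $(D_{ij})$ represent $M$ on the diagonal matrices. As $K\to\infty$, the eigenvector for $K$ tends to $\pm N_0$. Hence
$$(D_{12},D_{13},D_{23})/K\to(-\tfrac13,\tfrac16,-\tfrac16).$$
On each pair of entries $(X_{ij},X_{ji})$, let $M$ have diagonal entries $1+|D_{ij}|$ and off-diagonal entries $D_{ij}$. For large $K$ these blocks have eigenvalues in $[1,K]$, and $MY=Y$ because $D_{23}<0$.

The mixed terms of $2\langle X,MX\rangle$ are then $2D_{ij}(X_{ii}X_{jj}+X_{ij}X_{ji})$ for $i<j$. They agree with the mixed terms of
$$\sum_{i<j}\frac{|D_{ij}|}2\sum_\pm\Big((e_i\pm e_j)^\top X\,(e_i\pm\operatorname{sgn}(D_{ij})e_j)\Big)^2 .$$
After a large multiple of $I$ is added to $M$, the difference of the two forms is a positive combination of the squares $(e_i^\top Xe_j)^2$. Generic rotations of the two camera frames make all third coordinates nonzero, and these can be scaled to $1$ by adjusting the weights.

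## 6. Conclusions

We have replaced the unspecified neighborhood in the local convergence theorem by an explicit condition that identifies the global minimizer. For data with $\lambda_1<\lambda_2$, the results are as follows.

- Every critical point of cost at most $\lambda_c$ is globally optimal.
- If $f_*<\lambda_c$, then uniqueness up to sign and nondegeneracy follow, and the modified iteration reaches the minimizer from the eight-point estimate. At a fixed relative margin, its iteration count is logarithmic in $K$ and doubly logarithmic in the accuracy.
- For general symmetric data matrices, no larger function of the spectrum can replace $\lambda_c$.

For all other data, Theorem 4.2 gives a multistart guarantee. We do not claim that the factor $\varepsilon^{-4}$ is optimal, or that the unmodified algorithm of Helmke et al. converges up to the threshold.

## Appendix

### A.1. Comparison with Earlier Approaches

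*Newton-type methods.* Riemannian Kantorovich theory (Ferreira and Svaiter, 2002) gives convergence criteria in terms of local derivatives. Trust-region methods (Absil et al., 2007) approach critical points from arbitrary starts. Neither identifies the limit as a global minimizer. Zeng et al. (2024) prove that one Gauss-Newton step from a bias-corrected start is statistically efficient as $n\to\infty$, for a likelihood cost with Gaussian noise. Theorem 4.1 is deterministic and applies to a given finite data set.

*Global solvers.* Branch and bound and general real algebraic methods can treat every instance, but do not describe the convergence of a Newton-type iteration. The small-noise result of Zhao (2022) rests on the stability theory of Cifuentes et al. (2022). Tang et al. (2026) give explicit gap conditions for exact relaxations on Stiefel manifolds, through a dominant linear term. The cost (2) has no linear term.

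*Borrowed ideas.* Lemma 3.1(i) is a spherical version of the normal inequality for sets of positive reach (Federer, 1959). Parts (i) and (ii) of Lemma 3.2 are the inequality of Bhatia and Davis (2000) and the classical reverse Cauchy-Schwarz inequality for Lorentzian forms. Spectral initialization combined with an optimality certificate appears in Boumal (2016). Alternating a tangent space problem with a truncated SVD appears in Schost and Spaenlehauer (2016). The continuation is in the spirit of graduated nonconvexity (Blake and Zisserman, 1987).

### A.2. Proof of Lemma 4.3

The maps $X\mapsto UXV^\top$ are isometries preserving $\mathcal E$. Hence there is a ball about $0\in\mathbb R^5$, independent of $(U,V)$, on which the following hold with absolute constants:

- The derivatives of $\mu$ and $\nu$ up to order three are bounded.
- The map $\mu$ is bi-Lipschitz.
- Its image contains all points of $\mathcal E$ within a fixed distance of $E$.

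On this ball, the third derivatives of $\phi=f\circ\mu$ are $O(K)$.

Let $d=|E-E_*|\le c_0\eta/K$. For small $c_0$ we have $E_*=\mu(x_*)$ with $x_*=O(d)$. Since $E_*$ is critical, $\nabla\phi(x_*)=0$ and $\mathrm H_\phi(x_*)\succeq c'\eta I$ for an absolute constant $c'>0$. As $\mathrm H_\phi(0)-\mathrm H_\phi(x_*)=O(Kd)$, reducing $c_0$ gives $\mathrm H_\phi(0)\succeq\frac12c'\eta I$.

Taylor's formula yields $\nabla\phi(0)+\mathrm H_\phi(0)x_*=O(Kd^2)$. The Newton vector $x$ therefore satisfies $x-x_*=O(Kd^2/\eta)$, and in particular $x=O(d)$. Since $\mu$ and $\nu$ agree to first order at $0$, and $\eta\le K$,
$$|\nu(x)-E_*|\le|\nu(x)-\mu(x)|+|\mu(x)-\mu(x_*)|=O(Kd^2/\eta).\qquad\square$$
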